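# Generic Identifiability of Cost Differences from the State Transitions of Five Experts Sharing an Unknown Control-Affine System with Three or More Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many optimal controllers (experts) must be observed for inverse optimal control when the system is unknown, the inputs are neither measured nor perturbed, and the state costs belong to no parametric family. We consider smooth discrete-time control-affine systems with at least three states and three inputs, under boundedness and convexity assumptions. The experts share the system, a quadratic input cost, and a known discount factor, and differ in their state costs. The data are their noise-free closed-loop maps on a connected open region. We derive a linear equation for the value functions whose coefficients contain only observed states. For generic models, we prove that five experts determine the differences between their state costs, on the states that they both leave and reach in the data, up to a common positive factor and additive constants. If one of the five is known to be the uncontrolled motion, the costs themselves are determined to the same extent. The number five does not depend on the dimensions. Without that prior information it is sharp: if the closed-loop maps are invertible and distinct in a mild sense, four experts leave an infinite-dimensional ambiguity, as does any number of experts for a single-input system.

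## I. INTRODUCTION

Inverse optimal control (IOC) seeks the objective that explains an observed behavior. A main motivation is to analyze human and animal movement and reproduce it on robots [1]. In this application the dynamics are nonlinear and poorly known, and the form of the objective is itself in question. Moreover, the motion is much easier to record than the commands that produce it.

The linear quadratic problem goes back to Kalman [2], and Priess et al. [3] applied it to biological systems. Nonlinear systems with a known model were studied by Moylan and Anderson [4] and by Jean and Maslovskaya [5]. In inverse reinforcement learning [6], Cao et al. [7] and Rolland et al. [8] showed that several experts can remove the ambiguity of the reward. Their experts share one reward, and both their action distributions and the transition laws are given.

Sugiura et al. [9] removed the model from the inverse linear quadratic regulator (LQR) problem. They found a bilinear identity between an optimal transition and any other transition, and used it to estimate the Riccati equation directly. Their experiments indicate that, with a structured cost, this needs less data than system identification. Their method requires measured inputs, including non-optimal ones. Later work with unknown dynamics [10], [11] also assumes a linear system, a quadratic cost, and measured inputs. Schur [12] dispenses with input measurements by using several demonstrators, but recovers a finite set of latent actions and their transition laws rather than objectives.

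We ask whether objectives can be learned from motion alone, without a model and without a parametric form. Suppose that several experts control the same system, for example, one subject performing several tasks. Each expert then supplies the non-optimal transitions that the identity of [9] requires for the others, and a cyclic sum over three experts cancels the unmeasured inputs. For the regular models defined in Section II, we prove the following.

1. With at least three states and three inputs, five experts generically determine the differences between their state costs, up to a common scale and constants. If one of them is the uncontrolled motion, they determine the costs to the same extent (Theorem 2).
2. If the closed-loop maps are invertible and send some state to distinct new states, four experts do not determine these differences. With one input, no number of experts does (Theorem 3).

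Five experts reveal at most four input directions at each state. The first result therefore holds even when the data are far from sufficient for system identification. To our knowledge, it is the first uniqueness theorem for nonparametric costs with unknown nonlinear dynamics and unobserved inputs.

Two ideas in the proofs come from geometry. Producing identities between differential operators by counting coefficients, and passing to adjoints, is Gromov's method [13, Sec. 2.3.8]. The principle that a generic overdetermined linear system has only its obvious solutions appears, for example, in [14]. It cannot simply be quoted here, because our coefficients are constrained by the existence of the true solution. Our main step is to differentiate a compatibility identity with respect to the unknown system.

The paper is organized as follows. Section II states the problem. Section III derives the estimation equation and proves that five experts suffice. Section IV proves that fewer do not. Section V gives conclusions.

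## II. PROBLEM FORMULATION

We consider the system

$$x(t+1)=a(x(t))+B(x(t))u(t),\tag{1}$$

where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Fix $\gamma\in(0,1)$. Expert $i\in\{1,\dots,N\}$ minimizes

$$\sum_{t=0}^\infty\gamma^t\Big[q_i(x(t))+\frac\gamma2|u(t)|^2\Big],\tag{2}$$

and $V_i(x(0))$ denotes the optimal value. Because inputs are not observed, any common input cost $u^\top R(x)u$ with $R(x)>0$ can be put in this form by changing the input coordinates.

We call $(a,B,q_1,\dots,q_N)$ a *regular model* if the following hold. The functions $a,B,q_i,V_i$ are finite and smooth ($C^\infty$) on $\mathbb R^n$. The $q_i$ are bounded below, and $B$ and $\nabla^2V_i$ are bounded. Finally, for some $\epsilon_0\in(0,1]$,

$$I+B(x)^\top\nabla^2V_i(y)B(x)\ge\epsilon_0I\qquad(x,y\in\mathbb R^n).\tag{3}$$

Condition (3) holds if $V_i$ is convex, as in LQR, or if $B$ is small. The Bellman equation

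$$V_i(x)=q_i(x)+\gamma\min_u\Big[\tfrac12|u|^2+V_i(a(x)+B(x)u)\Big]\tag{4}$$

then has a unique minimizer $u_i(x)$, which is smooth. Let $F_i=a+Bu_i$ be the closed-loop map. At a state $x$, we write

$$y_i=F_i(x),\quad p_i=\nabla V_i(y_i),\quad H_i=\nabla^2V_i(y_i),\quad S=BB^\top .$$

By (3), the minimizer is characterized by

$$u_i=-B^\top p_i,\qquad y_i=a-Sp_i.\tag{5}$$

**Problem 1 (State-only IOC problem).** *Consider a regular model with unknown $a$, $B$, $m$, and $q_i$. Suppose that $F_1,\dots,F_N$ are given on a connected open set $\mathcal O\subset\mathbb R^n$. Determine the state costs as far as these data allow.*

The following lemma lets us use $V_i$ in place of $q_i$ as the parameter of a model.

**Lemma 1.** *Let smooth $\tilde a,\tilde B,\tilde V_i$ agree with those of a regular model outside a compact set and satisfy (3) for some $\epsilon_0$. Define $\tilde q_i$ by (4). Then $(\tilde a,\tilde B,\tilde q_1,\dots,\tilde q_N)$ is a regular model with value functions $\tilde V_i$.*

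*Proof.* The differences $\tilde V_i-V_i$ and $\tilde q_i-q_i$ are bounded, so $\tilde V_i$ and $\tilde q_i$ are bounded below. Iterating (4) shows that $\tilde V_i(x(0))$ is at most the cost of the first $t$ steps plus $\gamma^t\tilde V_i(x(t))$, with equality for the minimizing feedback. Hence, that feedback costs at most $\tilde V_i(x(0))$.

It remains to show that $\liminf\gamma^t\tilde V_i(x(t))\le0$ on every trajectory of finite cost. This is clear if the trajectory visits the compact set infinitely often. Otherwise, its tail is a trajectory of the original system. Then $\gamma^t\tilde V_i(x(t))=\gamma^tV_i(x(t))$ is at most the tail of the convergent cost series plus $O(\gamma^t)$. ∎

## III. DATA-DRIVEN ESTIMATION OF THE OBJECTIVE FUNCTIONS

For a tuple $W=(W_1,\dots,W_N)$ of smooth functions, we define a function of three points by

$$T_{ijk}[W]=\nabla W_i(y_i)^\top(y_j-y_k)+\nabla W_j(y_j)^\top(y_k-y_i)+\nabla W_k(y_k)^\top(y_i-y_j).\tag{6}$$

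The following theorem eliminates both the system and the inputs.

**Theorem 1.** *In a regular model, the following hold at every $x$, with $y_i=F_i(x)$:*

$$T_{ijk}[V]=0,\tag{7}$$

$$q_i(x)-q_j(x)=V_i(x)-V_j(x)-\gamma\Big[V_i(y_i)-V_j(y_j)-\tfrac12(p_i+p_j)^\top(y_i-y_j)\Big].\tag{8}$$

*Proof.* From (5), $p_i^\top(y_j-y_k)=-u_i^\top(u_j-u_k)$. The cyclic sum of the right-hand side vanishes, which gives (7). Similarly, $|u_i|^2-|u_j|^2=-(p_i+p_j)^\top(y_i-y_j)$. Substituting this into the difference of the equations (4) for $i$ and $j$ gives (8). ∎

The first identity in this proof is the nonlinear counterpart of the pairwise equation in [9].

We can write $T_{ijk}=\omega_{ij}+\omega_{jk}+\omega_{ki}$, where $\omega_{ij}=\nabla W_i(y_i)^\top y_j-\nabla W_j(y_j)^\top y_i$. Hence, $T_{ijk}$ is alternating in its indices, and

$$T_{jkl}=T_{ijk}+T_{ikl}+T_{ilj}.\tag{9}$$

Thus, (7) reduces to $\binom{N-1}2$ equations for $N$ unknown functions. The equations first outnumber the unknowns at $N=5$.

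In the rest of this section, $N=5$. Let $\tau[W]\in\mathbb R^6$ have the entries $T_{jk5}[W]$, $1\le j<k\le4$. Our estimation equation is

$$(LW)(x):=\tau[W](F_1(x),\dots,F_5(x))=0\qquad(x\in\mathcal O).\tag{10}$$

It is linear in $W$ and is formed from the data alone. It is solved by every $W$ that satisfies

$$W_i=\lambda V_i+\Phi+b_i\quad\text{on }F_i(\mathcal O),\tag{11}$$

where $\lambda,b_i\in\mathbb R$ and $\Phi(y)=\frac12y^\top Ey+c^\top y$ is common to all experts. We call these solutions *trivial*. The function $\Phi$ plays the role of a shaping potential [15].

**Theorem 2.** *Let $n\ge3$, $m\ge3$, and $N=5$. There is a nonzero polynomial $\Delta$, depending only on $n$ and $m$, in the derivatives up to some order $d\ge2$ of $a,B$ at $x$ and of $V_i$ at $F_i(x)$, with the properties below. Call a regular model nondegenerate on $\mathcal O$ if $\Delta\ne0$ on a dense subset of $\mathcal O$ and $H_1\ne H_2$ throughout $\mathcal O$.*

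*(a) (Uniqueness.) If the model is nondegenerate on $\mathcal O$, every smooth solution of (10) is trivial. Any other regular model, with any number of inputs and the same closed-loop maps on $\mathcal O$, has value functions of the form (11) with $\lambda>0$, and*

$$\tilde q_i-\tilde q_j=\lambda(q_i-q_j)+(1-\gamma)(b_i-b_j)\quad\text{on }\mathcal O\cap F_i(\mathcal O)\cap F_j(\mathcal O).\tag{12}$$

*(b) (Genericity.) Take any regular model and a bounded $\mathcal O$. Let $\chi$ be smooth, compactly supported, and equal to $1$ near the closure of $\mathcal O\cup\bigcup_iF_i(\mathcal O)$. Add to $a,B,V_i$ the products of $\chi$ with polynomials of degree at most $d$, without constant terms in the case of $V_i$. For Lebesgue-almost every sufficiently small coefficient vector $\theta$, the resulting model is regular and nondegenerate on $\mathcal O$.*

*(c) (Stability.) If $\Delta\neq0$ at $x_0$, there are a ball $\mathcal O_0\ni x_0$ and a constant $\kappa$ such that every smooth $W$ admits a trivial $W^0$ with*

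$$\max_i\sup_{F_i(\mathcal O_0)}|W_i-W_i^0|\le\kappa\|LW\|_{C^{15n+1}(\mathcal O_0)}.$$

*(d) (Uncontrolled reference.) With another polynomial $\Delta$, statements (a)–(c) hold within the class of models with $q_5=V_5=0$, where $V_5$ is not perturbed in (b). In this class, (12) reads $\tilde q_i=\lambda q_i+\mathrm{const}$ for $j=5$.*

Nondegeneracy is a real restriction. If $B$ is constant with rank less than $n$, any functions $W_i$ that are constant along the range of $B$ solve (10). Therefore, LQR models with $m<n$ are degenerate, whereas almost all of their perturbations in (b) are not.

The proof has three steps. We first compute the principal symbol of $L$. We then show that a solution of (10) also solves the equation, to third order, for all nearby values of $(a,B)$. Finally, we show that this property forces the form (11).

### A. Algebraic Setting and the Symbol

Write $z=(a,B)$, with entries $z_s$. We take the following as independent variables:

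- the entries $z_s$;
- their $x$-derivatives $z_{s,\alpha}$, $|\alpha|\ge1$;
- the derivatives of positive order of $V_i$ at $y_i$.

Then $y_i=a-Sp_i$ is a polynomial in these variables. Let $\mathbb K$ be the field of real rational functions of them. For statement (d), we set the variables of $V_5$ to zero. All arguments below cover both cases.

Any finite list of values with $\det(I+SH_i)\ne0$ for all $i$ is attained by polynomial functions $a,B,V_i$. The equation $y=a-S\nabla V_i(y)$ then defines $y_i$ locally as a function of $z$, with

$$(I+SH_i)\,\delta y_i=\delta a-(\delta S)p_i.\tag{13}$$

Lemmas 2–4 use only this equation, which already implies (7).

A *form* is a $\mathbb K$-linear combination of the derivatives of the $W_i$ at $y_i$, regarded as indeterminates. The entries of $\tau=\tau[W]$ are forms. We use two kinds of differentiation:

- $\partial_s$ differentiates with respect to $z_s$, with the functions $V_i,W_i$ and the variables $z_{s,\alpha}$ held fixed;
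- $D^\beta$ is the total derivative with respect to $x$.

By (13), both map $\mathbb K$ to $\mathbb K$ and forms to forms. For any function $g$ of $z$ and $|\beta|\ge1$, the chain rule gives

$$D^\beta g=\sum_sz_{s,\beta}\,\partial_sg+\sum_{2\le|\mu|\le|\beta|}P_{\beta\mu}\,\partial^\mu g,\tag{14}$$

where the $P_{\beta\mu}$ are polynomials in the $z_{s,\alpha}$ with $1\le|\alpha|<|\beta|$. In particular, $\partial_sD^\beta\tau=D^\beta\partial_s\tau$.

Write $\tau=\sum_i\Theta_i\nabla W_i(y_i)$, where the $6\times n$ matrices $\Theta_i$ depend only on $y_1,\dots,y_5$. Let $J_i$ be the Jacobian matrix of $y_i$ with respect to $x$, which is invertible over $\mathbb K$. The symbol of $L$ is the $6\times5$ matrix

$$\sigma(\xi)=\big[\Theta_1J_1^{-\top}\xi\ \ \cdots\ \ \Theta_5J_5^{-\top}\xi\big].$$

**Lemma 2.** *The six maximal minors of $\sigma(\xi)$, as polynomials in $\xi$, are linearly independent over $\mathbb K$.*

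*Proof.* It suffices to prove this for one real value of the variables. Take $Da=I$ and $DB=0$, so that $J_i^{-\top}=I+H_iS$. By padding with zeros, we may assume $n=m=3$ and $S>0$. Then column $i$ of $\sigma$ is $\Theta_iM_i\zeta$, where $M_i=S^{-1}+H_i$ and $\zeta=S\xi$.

Fix $y_1,\dots,y_5\in\mathbb R^3$ with any four affinely independent. Independence of the minors is a Zariski-open condition on the symmetric matrices $M_i$. If some tuple satisfies it, a positive definite tuple does. That tuple is realized by

$$S=M_5^{-1},\quad H_i=M_i-M_5,\quad a=y_5,\quad p_i=M_5(y_5-y_i),$$

which also gives $p_5=0$ and $H_5=0$. Hence, we may choose the symmetric matrices $M_i$ freely.

Consider the six pairs

$$e_0=\{3,1\},\ e_1=\{1,2\},\ e_2=\{2,3\},\ e_3=\{3,4\},\ e_4=\{4,5\},\ e_5=\{5,2\}.$$

Both $e_{i-1}$ and $e_i$ contain $i$. Let $v_r\in\mathbb R^6$ have the entries $\omega_{jk}+\omega_{k5}+\omega_{5j}$, where $\omega$ is antisymmetric, equals $\pm1$ on the pair $e_r$, and vanishes elsewhere.

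The vectors $v_0,\dots,v_5$ are a basis. Indeed, a vanishing combination gives an array $\omega_{jk}=f_j-f_k$ that vanishes on the four unused pairs. These pairs form the path $2,4,1,5,3$, so $f$ is constant and $\omega=0$.

Let $\nu_r$ be a normal of the plane through the three points whose indices are not in $e_r$. Suppose $e_r=\{i,j\}$ and $k,l\notin e_r$. Then $\nu_r^\top(y_k-y_l)=0$, while $\nu_r^\top(y_j-y_k)$ is nonzero and independent of $k$. Therefore, $\Theta_i\nu_r$ is a nonzero multiple of $v_r$.

Choose independent $\zeta',\zeta''$ that are orthogonal to no $\nu_r$. There are symmetric matrices $M_i$ with

$$M_i\zeta'=(\nu_i^\top\zeta')\nu_{i-1},\qquad M_i\zeta''=(\nu_{i-1}^\top\zeta'')\nu_i,$$

because the only compatibility condition, $\zeta''^\top M_i\zeta'=\zeta'^\top M_i\zeta''$, holds. On the line $\zeta=\zeta'+t\zeta''$, column $i$ is $\alpha_iv_{i-1}+t\beta_iv_i$ with $\alpha_i\beta_i\ne0$. In the basis $(v_r)$, the maximal minors are nonzero multiples of $t^5,t^4,\dots,1$, which proves Lemma 2. ∎

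### B. Variation of the Unknown System

Let $\mathcal N_r$ be the $\mathbb K$-span of the entries of $D^\beta\tau$, $|\beta|\le r$. These forms are the consequences of (10) obtained by differentiating it in $x$. The next lemma shows that they include the derivatives of $\tau$ in *every* direction of $z$, although the data contain only an $n$-parameter family of values $z(x)$.

**Lemma 3.** *The entries of $\partial^\mu\tau$ belong to $\mathcal N_{5n|\mu|}$ for every $\mu$.*

*Proof.* The space $\mathcal N_r$ has $6\binom{n+r}n$ generators, which involve at most $5\binom{n+r+1}n$ indeterminates. For $r=5n$, the first number is larger, because $6(5n+1)>5(6n+1)$. Hence, for some $r\le5n$, there is a relation

$$\sum_{|\beta|\le r}c_\beta^\top D^\beta\tau=0\qquad(c_\beta\in\mathbb K^6)\tag{15}$$

in which $c(\xi)=\sum_{|\beta|=r}c_\beta\xi^\beta$ is nonzero.

Fix $i$. In (15), replace each derivative $\partial^\alpha W_i$ of order $r+1$ by $\eta^\alpha$, and all other indeterminates by zero. We obtain $c(J_i^\top\eta)^\top\Theta_i\eta=0$. Putting $\eta=J_i^{-\top}\xi$ for each $i$ gives $c(\xi)^\top\sigma(\xi)=0$.

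By Lemma 2, $\sigma$ has rank five over $\mathbb K(\xi)$. Thus, $c(\xi)$ is a nonzero $\mathbb K(\xi)$-multiple of the vector of signed maximal minors. By Lemma 2 again, no nonzero vector in $\mathbb K^6$ is orthogonal to $c(\xi)$ identically in $\xi$. Therefore, the $c_\beta$ with $|\beta|=r$ span $\mathbb K^6$. In particular, $r\ge1$.

Now differentiate (15) with respect to the variable $z_{s,\beta}$, where $|\beta|=r$. Among the forms $D^{\beta'}\tau$ with $|\beta'|\le r$, only $D^\beta\tau$ contains this variable, by (14). Hence,

$$c_\beta^\top\partial_s\tau=-\sum_{|\beta'|\le r}\Big(\frac{\partial c_{\beta'}}{\partial z_{s,\beta}}\Big)^{\!\top}D^{\beta'}\tau\in\mathcal N_r.$$

Because these $c_\beta$ span $\mathbb K^6$, every entry of $\partial_s\tau$ lies in $\mathcal N_{5n}$. The identity $\partial_sD^\beta\tau=D^\beta\partial_s\tau$ and the product rule then give $\partial_s\mathcal N_j\subset\mathcal N_{j+5n}$. Induction on $|\mu|$ proves Lemma 3. ∎

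### C. Solutions That Persist Under Variation

Differentiating (6) and using (5), we obtain

$$g_i^{jk}:=\nabla_{y_i}T_{ijk}[V]=H_i(y_j-y_k)-(p_j-p_k)=-(I+H_iS)(p_j-p_k).\tag{16}$$

**Lemma 4.** *Suppose that, at a point $z$, the matrices $I+SH_i$ are invertible, any four of the vectors $u_i=-B^\top p_i$ are affinely independent, and $g_j^{ki}+g_k^{ij}\ne0$ for all distinct $i,j,k$. If $\partial^\mu\tau[W]=0$ at $z$ for all $|\mu|\le3$, there are $\lambda$, a symmetric $E$, and $c$ such that, for every $i$,*

$$\nabla W_i(y_i)=\lambda p_i+Ey_i+c,\quad\nabla^2W_i(y_i)=\lambda H_i+E,\quad\nabla^3W_i(y_i)=\lambda\nabla^3V_i(y_i).\tag{17}$$

*Proof.* Any four $p_i$ are also affinely independent. Hence, for fixed $i\neq j$, the three vectors $g_i^{jk}$, $k\notin\{i,j\}$, are linearly independent.

We will use the following fact.

(∗) A bilinear form that vanishes on $e_k^\perp\times f_k^\perp$ for $k=1,2,3$ is zero, provided that $(e_k)$ and $(f_k)$ are linearly independent triples.

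To see this, extend both triples to bases and evaluate the form on the dual bases. Each pair of indices omits some $k\in\{1,2,3\}$, so every entry vanishes.

*Step 1: Factorization.* Fix distinct $i,j,k$. Put $\Pi=[p_j-p_i\ \ p_k-p_i]$ and $Y=B^\top\Pi$, both of rank two. By (13), the map $z\mapsto(y_i,y_j,y_k)$ has rank $n$ plus the rank of

$$\delta B\mapsto\delta B\,Y+B\,\delta B^\top\Pi .$$

An $n\times2$ matrix $Z$ is orthogonal to the image of this map exactly when $ZY^\top+\Pi Z^\top B=0$. This forces $Z=\Pi A$ for a $2\times2$ matrix $A$, and then $A+A^\top=0$. Hence, the total rank is $3n-1$.

The map $z\mapsto(y_i,y_j,y_k)$ is therefore a submersion into the hypersurface $T_{ijk}[V]=0$, which is smooth at the given point by (16). By (9) and the hypothesis, the restriction of $T_{ijk}[W]$ to this hypersurface has zero derivatives up to order three. Thus, for a smooth function $\Lambda_{ijk}$ and displacements $h=(h_i,h_j,h_k)$ from the given point,

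$$T_{ijk}[W]=\Lambda_{ijk}\,T_{ijk}[V]+O(|h|^4).\tag{18}$$

*Step 2: First order.* Take the gradient of (9) with respect to $y_i$. At $h=0$, we obtain

$$\Lambda_{ijk}g_i^{jk}+\Lambda_{ikl}g_i^{kl}+\Lambda_{ilj}g_i^{lj}=0.$$

The three vectors have sum zero and span a plane, so the three coefficients agree. It follows that all $\Lambda_{ijk}$ have the same value $\lambda$ at $h=0$. Replacing $W$ by $W-\lambda V$, we may assume $\lambda=0$.

*Step 3: Second order.* Let $E_i=\nabla^2W_i(y_i)$. Write $g_i,g_j,g_k$ for $g_i^{jk},g_j^{ki},g_k^{ij}$, and let $l_i,l_j,l_k$ be the partial gradients of $\Lambda_{ijk}$ at $h=0$. The terms of (18) that are bilinear in $(h_i,h_j)$ give

$$E_i-E_j=l_ig_j^\top+g_il_j^\top.\tag{19}$$

Thus, $E_i-E_j$ vanishes on $(g_i^{jk})^\perp\times(g_j^{ki})^\perp$ for three values of $k$. By (∗), all $E_i$ equal one matrix $E$.

Now (19) and its cyclic permutations imply $l_i=t_ig_i$, $l_j=t_jg_j$, and $l_k=t_kg_k$, with $t_i+t_j=t_j+t_k=t_k+t_i=0$. Hence, $\Lambda_{ijk}$ has zero gradient.

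In addition, $\nabla_{y_i}T_{ijk}[W]=0$ reads $E(y_j-y_k)=\nabla W_j(y_j)-\nabla W_k(y_k)$. Therefore, $\nabla W_j(y_j)-Ey_j$ is a vector $c$ that does not depend on $j$.

*Step 4: Third order.* Let $G_i=\nabla^3W_i(y_i)$. The cubic Taylor term of $T_{ijk}[W]$ is the cyclic sum of

$$\tfrac12G_i(h_i,h_i,h_j-h_k)+\tfrac16\nabla^4W_i(y_i)(h_i,h_i,h_i,y_j-y_k).$$

Because $\Lambda_{ijk}=O(|h|^2)$, (18) shows that this sum vanishes whenever $g_i^\top h_i+g_j^\top h_j+g_k^\top h_k=0$.

Take $h_i=tw$ with $w\perp g_i$, and take $h_j,h_k$ with $g_j^\top h_j+g_k^\top h_k=0$. Because $g_j+g_k\ne0$, the difference $v=h_j-h_k$ is arbitrary. The coefficient of $t^2$ gives $G_i(w,w,v)=0$. By polarization, $G_i(\cdot,\cdot,v)$ vanishes on $(g_i^{jk})^\perp\times(g_i^{jk})^\perp$ for three values of $k$. By (∗), $G_i=0$, which proves Lemma 4. ∎

### D. Proof of Theorem 2

The hypotheses of Lemma 4, together with $H_1\ne H_2$, are expressed by $\Delta_0\ne0$ for a polynomial $\Delta_0$. This polynomial is nonzero. Indeed, for $n,m\ge3$, we can choose the $u_i$ in general position with $p_5=0$, and then take the $H_i$ small with $H_5=0$. Note that $g_j^{ki}+g_k^{ij}=p_j-p_k$ when all $H_i$ vanish.

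With all derivatives of $W_i$ and $V_i$ evaluated at $y_i$, define the forms

$$\lambda=\frac{\langle\nabla^2W_1-\nabla^2W_2,\,H_1-H_2\rangle}{|H_1-H_2|^2},\quad E=\nabla^2W_1-\lambda H_1,\quad c=\nabla W_1-\lambda p_1-Ey_1,$$

and the residuals

$$\rho_i^1=\nabla W_i-\lambda p_i-Ey_i-c,\quad\rho_i^2=\nabla^2W_i-\lambda H_i-E,\quad\rho_i^3=\nabla^3W_i-\lambda\nabla^3V_i.$$

Let $\rho$ collect their entries. Lemma 4 says that, wherever $\Delta_0\ne0$, the vanishing of $\partial^\mu\tau$ for $|\mu|\le3$ implies $\rho=0$.

It follows that the entries of $\rho$ lie in the $\mathbb K$-span of the entries of these $\partial^\mu\tau$. Otherwise, some vector over $\mathbb K$ would be annihilated by the latter forms and not by $\rho$. Evaluating that vector at a generic real point would contradict Lemma 4.

By Lemma 3, we therefore have an identity

$$\rho=\sum_{|\beta|\le15n}R_\beta D^\beta\tau,\tag{20}$$

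where the matrices $R_\beta$ have entries in $\mathbb K$. Let $\Delta$ be the product of $\Delta_0$ and the denominators of these entries. For an actual model, $D^\beta\tau$ is the $\beta$th derivative of $LW$, and (20) holds wherever $\Delta\ne0$.

Where $H_1\ne H_2$, all of these forms are smooth functions of $x$. If a prime denotes differentiation along a coordinate of $x$, then

$$(\rho_i^2)'=\rho_i^3(y_i',\cdot,\cdot)-\lambda'H_i-E',\qquad(\rho_i^1)'=\rho_i^2y_i'-\lambda'p_i-E'y_i-c'.\tag{21}$$

The difference of the first equation for $i=1$ and $i=2$ determines $\lambda'$. The equations then determine $E'$ and $c'$. Hence, $\lambda',E',c'$ are linear combinations of $\rho$ and $\rho'$ with smooth coefficients.

*Proof of (a).* If $LW=0$, then (20) gives $\rho=0$ on a dense subset of $\mathcal O$, and thus on all of $\mathcal O$. By (21) and connectedness, $\lambda,E,c$ are constant. The equation $\rho_i^1=0$ shows that $(W_i-\lambda V_i-\Phi)\circ F_i$ has zero gradient. This gives (11).

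By Theorem 1, this conclusion applies to the value functions $\tilde V$ of any other regular model with the same data. Substitute (11) into (8). The terms in $\Phi$ cancel, because

$$\Phi(y_i)-\Phi(y_j)=\tfrac12\big(\nabla\Phi(y_i)+\nabla\Phi(y_j)\big)^\top(y_i-y_j).$$

This proves (12).

To determine the sign of $\lambda$, take a point where $\Delta\ne0$, so that $u_1\ne u_2$. By (5) and (3),

$$(y_2-y_1)^\top\big[H_1(y_2-y_1)-(p_2-p_1)\big]=(u_2-u_1)^\top(I+B^\top H_1B)(u_2-u_1)>0.$$

In particular, $y_1\neq y_2$, so the same quantity is positive in the other model. By (17), it equals $\lambda$ times the original one. Hence, $\lambda>0$.

*Proof of (b).* For small $\theta$, the model is regular by Lemma 1, and $\chi=1$ near the perturbed points $F_i(x)$, $x\in\mathcal O$. Let $\mathcal J(x,\theta)$ list the derivatives of orders $0,\dots,d$ of $a,B$ at $x$ and those of orders $1,\dots,d$ of $V_i$ at $F_i(x)$. This list has as many entries as $\theta$.

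From $x$ and $\mathcal J$, we recover $y_i=a-Sp_i$ and then, by Taylor's formula, recover $\theta$ smoothly. Hence, $(x,\theta)\mapsto(x,\mathcal J)$ is a diffeomorphism onto an open set.

For each fixed $x$, it follows that $\Delta=0$ only for a null set of $\theta$. Taking a countable dense set of $x$ gives the first condition of nondegeneracy. The set of $(x,\theta)$ with $H_1=H_2$ is a submanifold of codimension $n(n+1)/2>n$. Its projection to $\theta$ is therefore null, which gives the second condition.

*Proof of (c).* Choose $\mathcal O_0$ so that $\Delta\ne0$ on its closure, and put $\delta=\|LW\|_{C^{15n+1}(\mathcal O_0)}$. By (20) and (21), the functions $\rho,\rho',\lambda',E',c'$ are $O(\delta)$, with constants independent of $W$. Define $W^0$ by (11), using the values of $\lambda,E,c$ at $x_0$, and choose $b_i$ so that $W_i^0=W_i$ at $F_i(x_0)$. The gradient of $(W_i-W_i^0)\circ F_i$ is then $O(\delta)$ on $\mathcal O_0$. Integrating it proves (c).

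*Proof of (d).* The examples showing that the minors in Lemma 2 are independent and that $\Delta_0$ is nonzero both have $p_5=0$ and $H_5=0$. All the other arguments are unchanged when $V_5=0$. ∎

## IV. NECESSITY OF FIVE EXPERTS

With fewer experts, the estimation equation has compactly supported solutions. The following theorem shows that these solutions come from actual optimal control problems, so no other method can exclude them.

**Theorem 3.** *Consider a regular model whose closed-loop maps are diffeomorphisms of $\mathbb R^n$. Suppose that $x_0,F_1(x_0),\dots,F_N(x_0)$ are distinct for some $x_0$. Let either $2\le N\le4$, or $m=1$ and $N\ge2$.*

*Then there is an infinite-dimensional linear space $\mathcal W$ of smooth, compactly supported tuples with the following property. For $W\in\mathcal W$ and all sufficiently small $\varepsilon$, the functions $V_i+\varepsilon W_i$ are the value functions of a regular model with $m$ inputs and the same closed-loop maps on all of $\mathbb R^n$. Moreover, for $j\ne i$,*

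$$\tilde q_i-\tilde q_j=q_i-q_j+\varepsilon W_i\quad\text{on a fixed open set containing the support of }W_i.$$

Scalings and additive constants form a finite-dimensional family. Hence, the conclusion (12) fails in these cases.

*Proof.* Choose a ball $\mathcal O'$ near $x_0$ such that $\mathcal O',F_1(\mathcal O'),\dots,F_N(\mathcal O')$ are disjoint and $U=[u_2-u_1\ \cdots\ u_N-u_1]$ has constant rank. After shrinking the ball, there is a smooth matrix $C$ whose columns are an orthonormal basis of the range of $U$.

*Step 1: Solutions of the linear equation.* Put $w_i=W_i\circ F_i$. The equations $T_{1jk}[W]=0$, $2\le j<k\le N$, form a first-order linear system for $w$ on $\mathcal O'$.

If $N\le4$, this system has fewer than $N$ equations. If $m=1$, all $y_j-y_1$ are multiples of $y_2-y_1\ne0$, so the $N-2$ equations with $j=2$ imply the others. In both cases, the system is equivalent to $L_0w=0$, where $L_0$ has $N_e<N$ rows.

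Following [13], we seek a row operator $\mathcal M$ of order at most $r$ with $\mathcal ML_0^*=0$, where $*$ denotes the formal adjoint. This condition consists of $N_e\binom{n+r+1}n$ homogeneous linear algebraic equations for the $N\binom{n+r}n$ coefficients of $\mathcal M$. For large $r$, there are more unknowns than equations. On a smaller ball where these equations have constant rank, they have a smooth, nowhere-vanishing solution.

Taking adjoints gives $L_0\mathcal M^*=0$. Thus, $w=\mathcal M^*\phi$ is a solution for every smooth $\phi$ compactly supported in that ball. The operator $\mathcal M^*$ is nonzero on every open subset, so there are infinitely many nonzero solutions with disjoint supports. Let $\mathcal W$ be the span of the corresponding tuples $W_i=w_i\circ F_i^{-1}$.

*Step 2: Construction of the system.* Let $\tilde V=V+\varepsilon W$ and $\tilde p_i=\nabla\tilde V_i(F_i(x))$. On $\mathcal O'$, define

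$$\tilde\Pi=[\tilde p_2-\tilde p_1\ \cdots\ \tilde p_N-\tilde p_1],\qquad Y=C^\top U,\qquad\tilde Y=-C^\top B^\top\tilde\Pi.$$

The matrix $Y$ has full row rank, and $[y_2-y_1\ \cdots\ y_N-y_1]=BCY$. The equations $T_{1jk}[\tilde V]=0$ say that $Y^\top\tilde Y$ is symmetric. Hence,

$$\tilde Y=\Gamma Y,\qquad\Gamma=(YY^\top)^{-1}Y\tilde Y^\top.$$

Because $Y^\top\Gamma Y$ is symmetric, so is $\Gamma$. It equals $I$ outside the support of $w$ and tends uniformly to $I$ as $\varepsilon\to0$.

Choose a smooth $\chi:\mathcal O'\to[0,1]$ with compact support that equals $1$ on the support of $w$. Define

$$\tilde B=B\big[C\Gamma^{-1/2}C^\top+(1-\chi)(I-CC^\top)\big],\qquad\tilde a=F_1+\tilde B\tilde B^\top\tilde p_1.\tag{22}$$

These equal $B$ and $a$ outside the support of $\chi$, and we extend them accordingly to $\mathbb R^n$.

Wherever $\chi\ne1$, we have $B^\top\tilde\Pi=-U$, which is annihilated by $I-CC^\top$. Therefore,

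$$\tilde B\tilde B^\top\tilde\Pi=-BC\Gamma^{-1}\tilde Y=-BCY.$$

It follows that $F_i=\tilde a-\tilde B\tilde B^\top\tilde p_i$ on $\mathcal O'$ for every $i$. The same holds outside $\mathcal O'$, where $\tilde p_i=p_i$ because $F_i$ is injective.

The bracket in (22) has norm at most $1+o(1)$ as $\varepsilon\to0$. Hence, (3) holds with $\epsilon_0/2$ for small $\varepsilon$. Lemma 1 gives a regular model, and by (5) its closed-loop maps are the $F_i$.

Finally, let $x\in F_i(\mathcal O')$. Then $x\notin\mathcal O'$, so the minimum in (4) is unchanged for every expert. Also, $W_j(x)=0$ for $j\ne i$. Thus, $\tilde q_i=q_i+\varepsilon W_i$ and $\tilde q_j=q_j$ at $x$, which proves Theorem 3. ∎

The ambiguities that remain in Theorem 2(a) are also unavoidable.

- **Scale and constants.** Replacing $(q_i,B)$ by $(\lambda q_i+\mathrm{const}_i,\,B/\sqrt\lambda)$ leaves the data unchanged.
- **Quadratic potential.** For bounded $\mathcal O$ and small $\Phi$, the value functions $V_i+\Phi$ give the same data with $\tilde B=B(I-B^\top EB)^{-1/2}$ and $\tilde a$ as in (22). Here, the changes are cut off outside a large ball.
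- **Common part of the costs.** Apply (22) with $W=0$, which is possible for any $N$. This preserves the data and adds the same function $\frac\gamma2(2\chi-\chi^2)|(I-CC^\top)u_1|^2$ to every $q_i$. That function is nonzero wherever $\chi\neq0$ and $u_1,\dots,u_N$ are linearly independent.

The last construction explains why Theorem 2(a) concerns differences of costs, and why a reference such as that in Theorem 2(d) is needed in general to recover the costs themselves.

## V. CONCLUSIONS

In this paper, we studied IOC from state transitions alone for unknown control-affine systems and nonparametric state costs. We derived a linear equation for the value functions that contains neither the system nor the inputs. For generic regular models with at least three states and three inputs, five experts determine the cost differences up to scale and constants. They determine the costs to the same extent when one expert is the uncontrolled motion. For invertible closed-loop maps that are distinct in the sense of Theorem 3, four experts do not determine the differences.

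Our data are exact closed-loop maps on an open set, and our stability estimate is local and loses derivatives. Sharp error bounds for finitely many noisy transitions remain open. So do the case of exactly two inputs and the question of whether three experts suffice when the uncontrolled motion is also given.
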